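# Bounded-order approximation and estimation of the entropy-based weights of spectrally independent criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy-based fuzzy measure of Kojadinovic has exponentially many coefficients in the number $q$ of criteria. We assume that the criteria take at most $m$ values and are $\eta$-spectrally independent, a bound on their pairwise dependence under every conditioning. We prove that their joint entropy is then within $\varepsilon|S|$, on every coalition $S$, of a single $k$-additive set function, not necessarily monotone. The order $k\le(m\eta/\varepsilon)^{O(\eta)}$ does not depend on $q$. The Möbius coefficients of such a function can be obtained with $q^{O(k)}$ profiles and operations. If the criteria are not almost constant on average, this approximates all Choquet scores at once. Already for $m=\eta=2$, the order and the exponent of the sample size must grow as powers of $1/\varepsilon$. Without spectral independence, no bounded order suffices.

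*Key words:* Choquet integral; entropy; $k$-additivity; spectral independence; curse of dimensionality.

## 1 Introduction

Let $N=\{1,\dots,q\}$ be a set of criteria evaluated on a common scale $[m]=\{1,\dots,m\}$, $m\ge2$. Regard the profile of an alternative as a random vector $X=(X_1,\dots,X_q)$ with law $p$. Kojadinovic [14] proposed to give each coalition $S\subseteq N$ the weight

$$\nu(S)=\frac{h(S)}{h(N)},\qquad h(S)=H(X_S),$$

where $H$ is the Shannon entropy in nats, and to aggregate scores by the Choquet integral with respect to $\nu$. The Möbius coefficients of $h$ are, up to sign, the multivariate mutual informations.

This removes the need to elicit $2^q-2$ weights, but it does not reduce their number. It also meets the curse of dimensionality, as the conclusion of [14] points out. The usual remedy for the size of a fuzzy measure is Grabisch's notion of $k$-additivity [11], and $k$-additive truncations have been used for information measures as well [15]. When does a model of bounded order describe the entropy of *every* coalition? Can that model be found from a moderate number of profiles?

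**Example** *Split binary criteria into blocks of size $b\ge3$, and let $X$ be uniform on the profiles with an even sum in each block. Then $h(S)/\ln2$ is $|S|$ minus the number of blocks contained in $S$. The only interactions have order $b$, which can be arbitrarily large.*

We answer both questions under an assumption on pairs of criteria, *spectral independence* [4]. It requires the largest eigenvalue of the correlation matrix of the criteria, however they are scored, to stay below a constant $\eta$ when any of them are fixed. No parametric form, interaction graph or lower bound on probabilities is assumed. The example satisfies it with $\eta=2$ for every $b$.

Our main result, Theorem 4, states that for each $\varepsilon$ there is a $k$-additive set function $g$ with

$$|g(S)-h(S)|\le\varepsilon|S|\qquad\text{for all }S\subseteq N,$$

where $k$ depends only on $m$, $\eta$ and $\varepsilon$. The function $g$ is given by an explicit formula in the marginals of at most $k$ criteria. Theorem 9 shows that the formula can be applied to polynomially many observed profiles, in polynomial time. We do not prove that $g$ is monotone.

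Uniformity in $S$ is the difficult point. It matters because a Choquet score depends on one particular chain of coalitions. Every bounded submodular function is close to a low-degree polynomial in mean square over a uniformly random coalition [9]. In contrast, monotone submodular functions in general have no polynomial-size description that is accurate within a constant factor on all coalitions [6]. On the statistical side, estimating an unrestricted entropy to constant accuracy takes a sample almost as large as the support [18,19].

Our proof builds on the local-to-global method of Kaufman and Oppenheim [12] and Alev and Lau [2]; see also [8]. Proposition 3 is a continuous-parameter form of that method, which we derive by a log-convexity argument in the manner of Agmon and Nirenberg [1]. The passage from noise stability to low degree is familiar from learning theory [13]. Recent work [7,10] obtains such approximations under several graphical models. These are approximations on average by polynomials in the *scores*. We use approximations of this type to build a polynomial in the *coalition* that is accurate everywhere. To our knowledge, this step and the resulting theorem are new.

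Section 2 gives the definitions, and Section 3 proves two inequalities for partially observed profiles. The approximation is constructed in Section 4 and estimated in Section 5. Section 6 contains the lower bounds.

## 2 Bounded order and spectral independence

### 2.1 $k$-additive set functions

A set function $g$ with $g(\emptyset)=0$ has a unique Möbius representation $g(S)=\sum_{\emptyset\ne T\subseteq S}a^g(T)$. We call $g$ *$k$-additive* if $a^g(T)=0$ whenever $|T|>k$. Equivalently, $g$ is a polynomial of degree at most $k$ in the indicators $\mathbf 1_S(j)$. The Choquet integral of a profile $x$ is

$$C_x^g=\sum_{\emptyset\neq T\subseteq N}a^g(T)\min_{i\in T}x_i=\sum_{i=1}^q(x_{(i)}-x_{(i-1)})\,g(\{(i),\dots,(q)\}),\tag{1}$$

where $x_{(1)}\le\dots\le x_{(q)}$ and $x_{(0)}=0$.

### 2.2 Spectrally independent criteria

**Definition 1** *Let $\eta\ge1$. The vector $X$ is $\eta$-spectrally independent if, for every $T\subseteq N$, every value $x_T$ of positive probability and all real functions $\psi_j$,*

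$$\operatorname{Var}\Big(\sum_{j\notin T}\psi_j(X_j)\,\Big|\,X_T=x_T\Big)\le\eta\sum_{j\notin T}\operatorname{Var}(\psi_j(X_j)\mid X_T=x_T).$$

Independent criteria have $\eta=1$. Independent blocks of size at most $b$, with arbitrary dependence inside each block, have $\eta\le b$. The hard-core model in its uniqueness regime is another example [4].

The indicator vector of a uniform basis of a matroid has $\eta\le2$. Indeed, put $p_j=EX_j$. Log-concavity [5], applied to the matroid and to its dual, bounds $\operatorname{Var}\sum_j z_jX_j$ by both $\sum_j z_j^2p_j$ and $\sum_j z_j^2(1-p_j)$. Split $z_j=z_j(1-p_j)+z_jp_j$, and note that conditioning produces minors.

We shall also use Theorem 2 of [3], which provides absolute constants $C_1,C_2>0$ with the following property. Let $p\propto e^U$ on $\{\pm1\}^q$, with $U$ multilinear and $\beta_0=\max_x\|\nabla^2U(x)\|_{\rm op}\le C_1$. Then every $f$ satisfies

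$$\operatorname{Var}f\le(1+C_2\beta_0)\sum_jE\operatorname{Var}(f\mid X_{N\setminus j}).\tag{2}$$

Conditioning replaces the Hessian by a principal submatrix. Taking $f=\sum_j\psi_j(X_j)$ therefore shows that $p$ is $(1+C_2\beta_0)$-spectrally independent.

**Example (Continued)** *After any conditioning, the nonconstant criteria are pairwise independent, except in blocks with exactly two free criteria. Hence $\eta=2$.*

### 2.3 Partial profiles

Let $R_t\subseteq N$ contain each criterion independently with probability $t$, independently of $X$. These sets are coupled so as to increase with $t$. The *partial profile* $Y^t=X_{R_t}$ records $X_j$ for $j\in R_t$, and a symbol $*$ otherwise. We write $\omega$ for the average Gini index,

$$\omega=\frac1q\sum_{i\in N}\Big(1-\sum_{c\in[m]}P(X_i=c)^2\Big).$$

**Lemma 2** *Let $X$ be $\eta$-spectrally independent.*

(i) *Its subvectors, its conditional laws given $X_T=x_T$, and the vectors $Y^t$ are $\eta$-spectrally independent.*

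(ii) *For $f=f(X)$ and $S\subseteq N$, the function $V(t)=E\operatorname{Var}(f\mid Y_S^t)$ satisfies $-V'(t)\le\eta V(t)/(1-t)$ on $(0,1)$.*

(iii) *$h(N)\ge\omega q/\eta$.*

**Proof.** (i) The first two assertions are immediate. Fixing coordinates of $Y^t$ amounts to fixing coordinates of $X$. Under the resulting law,

$$\operatorname{Var}\sum_j\psi_j(Y^t_j)=\operatorname{Var}\sum_jE[\psi_j(Y^t_j)\mid X_j]+\sum_jE\operatorname{Var}(\psi_j(Y_j^t)\mid X_j),$$

which is at most $\eta\sum_j\operatorname{Var}\psi_j(Y^t_j)$.

(ii) Under any of the conditional laws in (i), put $\psi_j=E[f\mid X_j]$. Then

$$\sum_j\operatorname{Var}\psi_j=\operatorname{Cov}\Big(f,\sum_j\psi_j\Big)\le\Big(\eta\operatorname{Var}f\sum_j\operatorname{Var}\psi_j\Big)^{1/2},$$

so $\sum_j\operatorname{Var}\psi_j\le\eta\operatorname{Var}f$. Apply this to the identity

$$-V'(t)=\frac1{1-t}E\sum_{j\in S\setminus R_t}\operatorname{Var}\big(E[f\mid Y^t_S,X_j]\,\big|\,Y^t_S\big).$$

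(iii) Take $S=N$ and $f=\mathbf 1_{X_i=c}$. By (ii), $V(t)\ge(1-t)^\eta\operatorname{Var}f$. Also $V(t)=(1-t)E\operatorname{Var}(f\mid Y^t_{N\setminus i})$. Since $-z\ln z\ge z(1-z)$,

$$\frac d{dt}Eh(R_t)=\sum_iH(X_i\mid Y^t_{N\setminus i})\ge(1-t)^{\eta-1}\omega q.$$

Integrate over $[0,1]$. $\square$

## 3 Two inequalities for partially observed profiles

For a function $u$ of partial profiles and $T\subseteq N$, put

$$\Delta_ju=u(X_{R_t\cup j})-u(X_{R_t\setminus j}),\qquad\mathcal D_T(u)=t\sum_{j\in T}E(\Delta_ju)^2.$$

A *polynomial of degree $K$* in a random vector is a sum of functions that each depend on at most $K$ of its coordinates.

**Proposition 3** *Let $X$ be $\eta$-spectrally independent.*

(i) *For $0<t<1$ and every $u$, $\operatorname{Var}u(Y^t)\le(1-t)^{1-\eta}\mathcal D_N(u)$.*

(ii) *If $f=f(X)$ is orthogonal to all polynomials of degree $K$ in $X$, and $0<\gamma<1$, then*

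$$E\big(E[f\mid Y^{1-\gamma}]\big)^2\le e^{-(K+1)\gamma^\eta/\eta}\,Ef^2.$$

**Proof.** Fix $t_0\in(0,1]$ and a function $f$ of $Y^{t_0}$ that is not almost surely zero. For $0<t\le t_0$, $t<1$, let

$$u_t(y)=E[f\mid Y^t=y],\qquad\Phi(t)=Eu_t(Y^t)^2,\qquad F(t)=t\Phi'(t)/\Phi(t).$$

We show that $t\Phi'=\mathcal D_N(u_t)$ and that $F(t)(1-t)^{1-\eta}$ is nondecreasing.

*The evolution equation.* Write $p(y)$ for the probability that $X$ agrees with the partial profile $y$, and consider only those $y$ with $p(y)>0$. Let $|y|$ be the number of observed entries, and write $j\notin y$ if entry $j$ is unobserved. Put

$$\pi_t(y)=t^{|y|}(1-t)^{q-|y|}p(y),\qquad\rho_t=u_t\pi_t,\qquad v_t=u_t\sqrt{\pi_t},\qquad\lambda=\frac t{1-t}.$$

The profile $Y^t$ arises from $Y^{t_0}$ by keeping each entry with probability $t/t_0$. Therefore

$$\rho_t(y)=\sum_{z\supseteq y}E[f\mathbf 1_{Y^{t_0}=z}]\,(t/t_0)^{|y|}(1-t/t_0)^{|z|-|y|},\tag{3}$$

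and $t\partial_t\rho_t(y)=|y|\rho_t(y)-\sum_{j\notin y}\sum_c\rho_t(y+(j,c))$. Here $y+(j,c)$ is $y$ with the value $c$ entered at position $j$.

On the Euclidean space indexed by the $y$, let $L$ be multiplication by $|y|$, and let

$$(Av)(y)=\sum_{j\notin y}\sum_c\sqrt{p(y+(j,c))/p(y)}\;v(y+(j,c)).$$

Since $t\partial_t\ln\pi_t(y)=|y|-\lambda(q-|y|)$, we obtain

$$t\partial_tv_t=\tfrac12(B+W)v_t,\qquad B=L+\lambda(q-L)-\sqrt\lambda(A+A^*),\qquad W=\sqrt\lambda(A^*-A).$$

The operator $B$ is symmetric and $W$ is antisymmetric. The equation is linear, so $\Phi=\|v_t\|^2$ never vanishes, and $t\Phi'=\langle v_t,Bv_t\rangle$.

*The quadratic forms.* We drop the subscript $t$. For given $y$ and $j\notin y$, let $w_j=u(y+(j,X_j))$. The definitions give

$$(Av)(y)=\sqrt{\lambda\pi(y)}\sum_{j\notin y}E[w_j\mid y],\qquad(A^*v)(z)=\sqrt{\pi(z)/\lambda}\sum_{j\in z}u(z-j),$$

$$\langle v,Lv\rangle=\lambda\sum_y\pi(y)\sum_{j\notin y}E[w_j^2\mid y],$$

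where $z-j$ is $z$ with entry $j$ erased. Consequently

$$\langle v,Bv\rangle=\lambda\sum_y\pi(y)\sum_{j\notin y}E[(w_j-u(y))^2\mid y]=\mathcal D_N(u).$$

Separating the diagonal terms of the square gives

$$\|A^*v\|^2=\langle v,(q-L)v\rangle+\lambda\sum_y\pi(y)\sum_{\substack{j,l\notin y\\ j\ne l}}E[w_jw_l\mid y].$$

Hence, by spectral independence,

$$\big\langle v,([A,A^*]-(q-2L))v\big\rangle=\lambda\sum_y\pi(y)\operatorname{Var}\Big(\sum_{j\notin y}w_j\,\Big|\,y\Big)\le\eta\langle v,Bv\rangle.\tag{4}$$

*Monotonicity.* From $[L,A]=-A$, $[L,A^*]=A^*$ and $t\partial_t\lambda=\lambda(1+\lambda)$, we get

$$[B,W]=\sqrt\lambda(1-\lambda)(A+A^*)-2\lambda[A,A^*],$$

$$t\partial_tB+\tfrac12[B,W]=\lambda\big(B+q-2L-[A,A^*]\big).$$

Together with (4), this yields

$$t\partial_t\langle v,Bv\rangle=\|Bv\|^2+\big\langle v,(t\partial_tB+\tfrac12[B,W])v\big\rangle\ge\|Bv\|^2-\lambda(\eta-1)\langle v,Bv\rangle.$$

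Now $F=\langle v,Bv\rangle/\|v\|^2$ and $\|Bv\|^2/\|v\|^2\ge F^2$. Thus $F'\ge-(\eta-1)F/(1-t)$, as claimed.

*Conclusion.* By (3), $\Phi=\sum_y\rho_t(y)^2/\pi_t(y)$ is rational in $t$, and the term indexed by $y$ is $O(t^{|y|})$. So $F(0+)$ is the order of vanishing of $\Phi$ at $0$.

For (i), take $f=u-Eu$ and $t_0<1$. Then $\Phi=O(t)$, so $F(t_0)\ge(1-t_0)^{\eta-1}$, which is the assertion.

For (ii), take $t_0=1$. Then $\rho_t(y)=0$ for $|y|\le K$, so $F(t)\ge(K+1)(1-t)^{\eta-1}$. Integrate $\Phi'/\Phi\ge F$ over $[1-\gamma,1]$. $\square$

## 4 Approximation of the weights by a $k$-additive set function

**Theorem 4** *There is an absolute constant $C$ such that, for all $m\ge2$, $\eta\ge1$ and $0<\varepsilon\le1$, some integer $k\le(m\eta/\varepsilon)^{C\eta}$ has the following property. For every $q$ and every $\eta$-spectrally independent law $p$ on $[m]^q$, there is a $k$-additive set function $g$ with*

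$$|g(S)-h(S)|\le\varepsilon|S|\qquad\text{for all }S\subseteq N.$$

*The function $g$ is determined by $m$, $\eta$, $\varepsilon$ and the marginals of $p$ on at most $k$ criteria.*

The proof expresses entropy through repeated conditional expectations. It then replaces each conditional expectation by a power of an operator that is affine in the indicator of the coalition. We fix

$$\delta=\frac\varepsilon{2m},\qquad t=1-\delta,\qquad r=\Big\lceil\frac{14m}\varepsilon\Big\rceil,\qquad\zeta=r^{-2},\qquad\gamma=\frac{\delta\zeta^2}{\eta r^2},$$

$$K=\lceil2\eta\gamma^{-\eta}\ln(2/\zeta)\rceil,\qquad\kappa=\delta^{\eta-1}\zeta^4,\qquad J=\Big\lceil\frac K{\delta\kappa}\Big\rceil,\qquad k=rJ+1.$$

This $k$ satisfies the stated bound. We write $Y=Y^t$, and take norms and inner products in $L^2(Y)$.

### 4.1 Entropy as a series of conditional expectations

Let $\varphi(z)=-z\ln z$. For $i\notin S$ and $c\in[m]$, put

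$$b=P(Y_i=c\mid Y_S)=t\,P(X_i=c\mid Y_S),\qquad\mathcal E_i(S)=\sum_cE\varphi(b).$$

Then $\mathcal E_i(S)=tH(X_i\mid Y_S)+\varphi(t)$. Write $S_{<i}=\{j\in S:j<i\}$. The chain rule gives $Eh(S\cap R_t)=\sum_{i\in S}tH(X_i\mid Y_{S_{<i}})$. Also $0\le h(S)-Eh(S\cap R_t)\le\delta|S|\ln m$. Therefore

$$\Big|h(S)-\sum_{i\in S}\big(\mathcal E_i(S_{<i})-\varphi(t)\big)\Big|\le\frac\varepsilon2|S|.\tag{5}$$

Let $f_l=(1-b)^l$, and let $M=M_{i,c}$ be multiplication by $\mathbf 1_{Y_i\ne c}$. Then

$$f_0=1,\qquad f_l=E[Mf_{l-1}\mid Y_S].\tag{6}$$

The series $\varphi(z)=\sum_{l\ge1}z(1-z)^l/l$ has remainder at most $1/r$ after $r$ terms. Hence

$$\Big|\mathcal E_i(S)-\sum_c\sum_{l=1}^r\frac1l\langle\mathbf 1_{Y_i=c},f_l\rangle\Big|\le\frac mr.\tag{7}$$

Let $\mathcal P_S$ be the space of polynomials of degree $K$ in $Y_S$, and let $\mathcal P=\mathcal P_N$.

**Lemma 5** *Let $X$ be $\eta$-spectrally independent.*

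(i) *For $l\le r$, the distance from $f_l$ to $\mathcal P_S$ is at most $\zeta$.*

(ii) *If $|w|\le1$ and $E[w\mid Y_S]=0$, then $\langle w,v\rangle^2\le\delta^{1-\eta}\mathcal D_{N\setminus S}(v)$ for every function $v$ of $Y$.*

**Proof.** (i) Let $b'=t\,P(X_i=c\mid Y_S^{t(1-\gamma)})$ and $f_l'=(1-b')^l$. Lemma 2(ii), with $V\le1/4$, gives $\|b-b'\|^2\le\eta\gamma/(4\delta)$. Thus $\|f_l-f_l'\|\le\zeta/2$.

Let $e$ be the component of $f_l$ orthogonal to $\mathcal P_S$. The vector $Y_S$ is $\eta$-spectrally independent, and $f_l'$ is a function of the vector obtained by erasing each of its entries with probability $\gamma$. Proposition 3(ii), applied to $Y_S$, gives

$$|\langle e,f'_l\rangle|\le e^{-(K+1)\gamma^\eta/(2\eta)}\|e\|\le\tfrac\zeta2\|e\|.$$

Hence $\|e\|^2=\langle e,f_l\rangle\le\zeta\|e\|$.

(ii) We have $\langle w,v\rangle^2\le E\operatorname{Var}(v\mid Y_S)$. Apply Proposition 3(i) to the law of $X_{N\setminus S}$ given $Y_S$, and average. $\square$

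### 4.2 Definition of the approximation

The following construction makes sense for *any* law on $[m]^q$.

Let $u\in\mathcal P$ and fix a profile $x$. The function $R\mapsto u(x_R)$ has degree at most $K$ in the indicators of $R$. Expand it in the orthonormal basis $\prod_{j\in T}(\mathbf 1_R(j)-t)/\sqrt{t\delta}$, with coefficients $\hat u(T)$. Then

$$\sum_jE_R(\Delta_ju)^2=\frac1{t\delta}\sum_T|T|\,\hat u(T)^2.$$

Averaging over $x$ gives $\mathcal D_N(u)\le(K/\delta)\|u\|^2$.

Regard $\mathcal P$ as a subspace of $L^2(Y)$, and let $\Pi$ be the orthogonal projection onto it. Define positive semidefinite operators $D_j$ on $\mathcal P$ by

$$\langle u,D_ju\rangle=\frac\delta K\,\mathcal D_{\{j\}}(u).$$

They are well defined, since $u(Y)=0$ almost surely implies $\Delta_ju=0$ almost surely. They satisfy $\sum_jD_j\preceq I$. Put

$$Q_S=\Big(I-\sum_{j\notin S}D_j\Big)^J\Pi.$$

**Lemma 6** *For any law, $Q_S$ is symmetric, $0\preceq Q_S\preceq I$, and $Q_S$ is a polynomial of degree at most $J$ in the indicators of $S$. Moreover, for all $f$ and $w$,*

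$$\|Q_Sf-f\|\le\operatorname{dist}(f,\mathcal P_S),\qquad\mathcal D_{N\setminus S}(Q_Sw)\le\tfrac\kappa2\|w\|^2.$$

**Proof.** The first assertions are clear. If $u\in\mathcal P_S$ and $j\notin S$, then $D_ju=0$. So $I-Q_S$ is a contraction that vanishes on $\mathcal P_S$, which gives the first inequality. The second follows from $z(1-z)^{2J}\le1/(2J)$ on $[0,1]$ and $K/(\delta J)\le\kappa$. $\square$

We now set

$$G_i(S)=\sum_{c\in[m]}\sum_{l=1}^r\frac1l\big\langle\mathbf 1_{Y_i=c},(Q_SM_{i,c})^l1\big\rangle,\qquad g(S)=\sum_{i\in S}\big(G_i(S_{<i})-\varphi(t)\big).\tag{8}$$

Each $G_i$ has degree at most $rJ$ in the indicators of $S$, so $g$ is $k$-additive.

The space $\mathcal P$ is spanned by the indicators that $Y$ extends a given partial profile with at most $K$ entries. There are at most $d=(qm+1)^K$ of them. Formula (8) involves only the Gram matrix of these functions and the matrices of the forms $\mathcal D_{\{j\}}$ and $\langle\cdot,M_{i,c}\cdot\rangle$. Every entry is determined by a marginal on at most $2K+1\le k$ criteria.

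### 4.3 Accuracy of the approximation

**Proof of Theorem 4.** Fix $i\notin S$, $c\in[m]$ and $1\le l\le r$. Put $w=Mf_{l-1}-f_l$. By (6), $|w|\le1$ and $E[w\mid Y_S]=0$.

The function $v=Q_S^2w$ satisfies $\mathcal D_{N\setminus S}(v)\le\kappa/2$ by Lemma 6. Lemma 5(ii) then gives

$$\|Q_Sw\|^2=\langle w,v\rangle\le(\delta^{1-\eta}\kappa)^{1/2}=\zeta^2.$$

By Lemma 6 and Lemma 5(i),

$$\|Q_SMf_{l-1}-f_l\|\le\|Q_Sw\|+\operatorname{dist}(f_l,\mathcal P_S)\le2\zeta.\tag{9}$$

Since $Q_SM$ is a contraction, induction gives $\|(Q_SM)^l1-f_l\|\le2l\zeta$. With (7), we obtain

$$|G_i(S)-\mathcal E_i(S)|\le m(2r\zeta+1/r)=3m/r\le\varepsilon/2.$$

This holds for every $i$ and every $S\not\ni i$. The theorem follows from (5). $\square$

### 4.4 Global scores and common factors

**Corollary 7** *Let $X$ be $\eta$-spectrally independent with $\omega>0$, and let $\varepsilon\le\omega/(2\eta)$. If $g(\emptyset)=0$ and $|g(S)-h(S)|\le\varepsilon q$ for all $S$, then $\tilde\nu=g/g(N)$ satisfies, for all $S$ and all $x\in\mathbb R^q$,*

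$$|\tilde\nu(S)-\nu(S)|\le\frac{4\eta\varepsilon}\omega,\qquad|C^{\tilde\nu}_x-C^\nu_x|\le\frac{4\eta\varepsilon}\omega\big(\max_ix_i-\min_ix_i\big).$$

**Proof.** By Lemma 2(iii), $\varepsilon q\le(\eta\varepsilon/\omega)h(N)$, so $g(N)\ge h(N)/2$. The first bound follows from

$$\tilde\nu(S)-\nu(S)=\frac{g(S)-h(S)+\nu(S)(h(N)-g(N))}{g(N)}.$$

The second follows from (1), as $\tilde\nu(N)=\nu(N)=1$. $\square$

A factor common to all criteria, such as the general ability of a student, can make $\eta$ large. The approximation theorem tolerates such a factor.

**Corollary 8** *Suppose that $X$ is $\eta$-spectrally independent given each value of a finite-valued variable $Z$. With $k$ as in Theorem 4, some $k$-additive $g$ satisfies $|g(S)-h(S)|\le\varepsilon|S|+I(X_S;Z)$ for all $S$.*

**Proof.** We have $h(S)=H(X_S\mid Z)+I(X_S;Z)$. Average the approximations of the conditional laws over $Z$. $\square$

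## 5 Estimation of the coefficients from the set of profiles

Split the observed profiles into $n_1$ batches of size $n_0$. Apply formula (8) to the empirical law of each batch, and let $\hat g$ be the average of the results. Then $\hat g$ is $k$-additive. The empirical laws need not be spectrally independent, so the accuracy of $\hat g$ requires a separate argument.

**Theorem 9** *Let $m$, $\eta$, $\varepsilon$ and $k$ be as in Theorem 4, and let $0<\alpha<1$. There are batch parameters with $n_0n_1=O(q^k\ln(e/\alpha))$ such that, for independent profiles drawn from any $\eta$-spectrally independent law on $[m]^q$,*

$$P\big(|\hat g(S)-h(S)|\le\varepsilon|S|\text{ for all }S\subseteq N\big)\ge1-\alpha.$$

*The Möbius coefficients of $\hat g$ can be computed in $O(q^{2k}\ln(e/\alpha))$ arithmetic operations. The implied constants depend only on $m$, $\eta$ and $\varepsilon$.*

**Proof.** *A finite class.* Put $\Lambda=\zeta^{-2}$ and $\theta=1/\lceil2q/\kappa\rceil$. For a polynomial $v$ of degree $K$ on $([m]\cup\{*\})^q$, define $\tilde v$ by clipping $v$ to $[-\Lambda,\Lambda]$ and rounding up to a multiple of $\theta$.

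The function $\tilde v$ is determined by the truth values of $2\Lambda\theta^{-1}(m+1)^q$ affine inequalities in the at most $d$ coefficients of $v$. By the standard bound for arrangements of half-spaces, there are at most

$$\mathcal N=\big(1+2\Lambda\theta^{-1}(m+1)^q\big)^d$$

such functions. Take

$$n_0=\lceil8q^2\Lambda^4\kappa^{-2}\ln(4\mathcal N/\zeta)\rceil,\qquad n_1=\lceil2r^4(2q+\ln(1/\alpha))\rceil.$$

Then $n_0n_1=O(q^{K+4}\ln(e/\alpha))$, and $K+4\le k$.

*One batch.* We mark by $\circ$ the quantities computed from the empirical law of a batch. The expectation over $R_t$ is still taken exactly. Fix $i\notin S$, $c$ and $l\le r$, and let $f_l$ and $w$ be the functions of Section 4.3, defined from the true law.

For each $\tilde v$, the quantities $\langle w,\tilde v\rangle_\circ$ and $\mathcal D^\circ_{N\setminus S}(\tilde v)$ are averages of $n_0$ independent terms. These lie in intervals of length at most $4q\Lambda^2$, and have means $\langle w,\tilde v\rangle$ and $\mathcal D_{N\setminus S}(\tilde v)$. By Hoeffding's inequality, with probability at least $1-\zeta$, all these averages are within $\kappa$ of their means.

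On this event, let $v$ be a polynomial representing $(Q_S^\circ)^2w$. Lemma 6 holds for the empirical law, so $\|v\|_\circ\le1$ and $\mathcal D^\circ_{N\setminus S}(v)\le\kappa/2$. Since $|\Delta_j\tilde v|\le|\Delta_jv|+\theta$,

$$\mathcal D_{N\setminus S}(\tilde v)\le\kappa+2\mathcal D^\circ_{N\setminus S}(v)+2q\theta^2\le3\kappa.$$

Lemma 5(ii), for the true law, gives $\langle w,\tilde v\rangle\le\sqrt3\,\zeta^2$. Also $|v-\tilde v|\le v^2/(4\Lambda)+\theta$ pointwise. Therefore

$$\|Q^\circ_Sw\|_\circ^2=\langle w,v\rangle_\circ\le\sqrt3\,\zeta^2+\kappa+\frac1{4\Lambda}+\theta\le4\zeta^2.$$

Outside the event, $\|Q_S^\circ w\|_\circ\le1$. Hence $E\|Q^\circ_Sw\|_\circ\le3\zeta$.

The polynomial supplied by Lemma 5(i) does not depend on the sample, so $E\operatorname{dist}_\circ(f_l,\mathcal P_S)\le\zeta$. Arguing as in (9), we obtain

$$E\|(Q^\circ_SM)^l1-f_l\|_\circ\le4l\zeta.$$

Finally, $E|\langle\mathbf 1_{Y_i=c},f_l\rangle_\circ-\langle\mathbf 1_{Y_i=c},f_l\rangle|\le n_0^{-1/2}\le\zeta$. With (7), this gives

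$$E|G_i^\circ(S)-\mathcal E_i(S)|\le m(5r\zeta+1/r)=6m/r.$$

*All coalitions.* Since $Q^\circ_SM$ is a contraction, $|G_i^\circ(S)|\le mr$. Its average over the batches therefore deviates from its mean by more than $m/r$ with probability at most $2e^{-n_1/(2r^4)}$.

There are $q2^{q-1}$ pairs $(i,S)$. With probability at least $1-\alpha$, all the averages are thus within $7m/r\le\varepsilon/2$ of $\mathcal E_i(S)$. The accuracy claim follows from (5).

*Computation.* For each batch, form the $O(q)$ matrices of size at most $d$ described in Section 4.2, and solve the Gram systems. Write $Q_S=(I-\sum_jD_j+\sum_j\mathbf 1_S(j)D_j)^J\Pi$ and expand (8). This produces $O(q^k)$ terms, each evaluated in $O(d^2)$ operations. Collecting them with the rule $\mathbf 1_S(j)^2=\mathbf 1_S(j)$ gives the Möbius coefficients. As $k>28K$, the stated bound holds. $\square$

Corollary 7 applies to $\hat g$. A single sample of polynomial size therefore gives approximate global scores for all profiles, including those that were not observed.

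## 6 Limits of the method

### 6.1 The order

**Proposition 10** *There is an absolute constant $c_0>0$ such that, for all sufficiently small $\varepsilon$ and infinitely many $q$, some binary $2$-spectrally independent law admits no $k$-additive approximation of $h$ with uniform error $\varepsilon q$ and $k<c_0\varepsilon^{-1/2}$.*

**Proof.** Take the running example with $b=\lfloor(\ln2)/(3\varepsilon)\rfloor$, and let $g$ be such an approximation. Restrict it to the coalitions that select the same positions in every block. Then $b(|S|\ln2-g(S))/(q\ln2)$ is a polynomial of degree at most $k$ that approximates the conjunction of $b$ bits within $1/3$. Any such polynomial has degree $\Omega(\sqrt b)$ [17]. $\square$

### 6.2 The number of profiles

**Proposition 11** *For every $\eta>1$ there is $c_\eta>0$ with the following property. Fix a sufficiently small $\varepsilon$, and let $q$ be large enough. Any estimator of $h(N)$ that has error at most $\varepsilon q$ with probability at least $2/3$, for all binary $\eta$-spectrally independent laws, needs at least $q^{c_\eta\varepsilon^{-1/5}}$ profiles.*

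**Proof.** We use a spin glass and the second moment method. Fix an integer $s\ge6$, and put $\ell=\lfloor q/s\rfloor$. Form $s$ blocks $x^1,\dots,x^s\in\{\pm1\}^\ell$, and let the remaining criteria be independent fair signs. Let $\Gamma$ be an $s$-linear form with independent standard Gaussian coefficients. Define

$$p_\Gamma\propto e^U,\qquad U(x)=\beta\ell^{(1-s)/2}\Gamma(x^1,\dots,x^s),\qquad\beta=\beta_1/s^2,$$

where $\beta_1=\min\{1,\,C_1/4,\,(\eta-1)/(4C_2)\}$. All limits below are as $\ell\to\infty$.

*Spectral independence.* Take a $1/(2s)$-net of size at most $(5s)^\ell$ in each unit sphere. The maximum of $|\Gamma|$ on unit vectors is at most twice its maximum on the nets. By a union bound, it is at most $4\sqrt{s\ell\ln(5s)}\le4s\sqrt\ell$ with probability $1-o(1)$. Each block of $\nabla^2U$ then has norm at most $4\beta s$, so $\|\nabla^2U\|_{\rm op}\le4\beta_1$. By (2), $p_\Gamma$ is $\eta$-spectrally independent.

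*Entropy.* The covariance of $U(x)$ and $U(x')$ is $\beta^2\chi(x,x')$, where $\chi(x,x')=\ell\prod_{j=1}^s(\langle x^j,x'^j\rangle/\ell)$. For independent uniform $x,x'$, we have $E\chi^2=\ell^{2-s}$. Moreover,

$$|\chi|\le\frac{\langle x^1,x'^1\rangle^2+\langle x^2,x'^2\rangle^2}{2\ell},$$

so the sub-Gaussian bound for sums of signs gives $Ee^{|\chi|/2}\le2$. Hence

$$E\big[|\chi|e^{|\chi|/4}\big]\le\sigma:=(2\ell^{2-s})^{1/2}.$$

Let $\Xi(\beta)$ be the uniform average of $e^U$. Then $E\Xi=e^{\beta^2\ell/2}$ and $\operatorname{Var}(\Xi/E\Xi)=E[e^{\beta^2\chi}-1]\le\sigma$. The same holds with $\beta/2$ in place of $\beta$. By convexity of $\ln\Xi$, with probability $1-o(1)$,

$$q\ln2-h(N)=\beta(\ln\Xi)'(\beta)-\ln\Xi(\beta)\ge\ln\Xi(\beta)-2\ln\Xi(\beta/2)\ge\frac{\beta_1^2q}{5s^5}.\tag{10}$$

*Indistinguishability.* Let $n=\lfloor\ell^{(s-3)/4}\rfloor$ and $\xi=(n^2\sigma)^{1/4}$, so that $\xi\to0$. By Chebyshev's inequality, the event $\mathcal G=\{\Xi\ge(1-\xi/n)E\Xi\}$ has probability at least $1-\xi^2$.

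Draw $\Gamma$, and then profiles $x_1,\dots,x_n$ from $p_\Gamma$. Restricted to $\mathcal G$, their law has density at most

$$(1-\xi)^{-1}\exp\Big(\beta^2\sum_{j<j'}\chi(x_j,x_{j'})\Big)$$

with respect to the uniform law. The same bound for two profiles gives $E[\mathbf 1_{\mathcal G}|\chi(x_1,x_2)|]\le\sigma/(1-\xi)$. By Markov's inequality, $\sum_{j<j'}|\chi(x_j,x_{j'})|\le\xi$ with probability $1-o(1)$.

Thus, after removal of mass $o(1)$, the law of the sample has density at most $1+o(1)$. Its total variation distance from the uniform law tends to zero.

Choose the largest $s$ with $\beta_1^2/(5s^5)>2\varepsilon$. By (10), an estimator using at most $n$ profiles would distinguish these two sampling laws with both error probabilities at most $1/3+o(1)$. This is impossible. Finally, $n\ge q^{s/10}$ for large $q$. $\square$

For fixed $m\ge2$ and $\eta\ge2$, the smallest admissible order $k$ and the smallest admissible exponent of $q$ in the sample size are therefore both $(1/\varepsilon)^{\Theta(1)}$.

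### 6.3 The assumption

The conditioning in Definition 1 cannot be omitted.

**Proposition 12** *For infinitely many $q$ there are pairwise independent fair binary criteria, with $h(N)=(q/2)\ln2$, such that every $k$-additive set function with $k\le2^{\sqrt{\log_2q}/10}$ differs from $\nu$ by at least $1/6$ on some coalition.*

**Proof.** Let $q=2^s$ with $s$ odd and large, and identify $N$ with $\mathbb F_2^s$. Let $\mathcal R_e$ be the Reed–Muller code of functions $N\to\mathbb F_2$ of degree at most $e$. Take $X$ uniform on $\mathcal C=\mathcal R_{(s-1)/2}$, which has dimension $q/2$. Then $\nu(S)=2\operatorname{rk}(S)/q$, where $\operatorname{rk}(S)$ is the dimension of the restriction of $\mathcal C$ to $S$.

Reed–Muller codes achieve capacity on the erasure channel [16]. Thus, for each fixed $t>1/2$, the entries in $R_t$ determine the codeword with probability tending to one. Since $E\nu(R_t)-E\nu(R_{1/2})\le2t-1$, it follows that $E\nu(R_{1/2})\to1$.

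Now let $e=\lfloor\sqrt s/10\rfloor$, let $f$ be uniform on $\mathcal R_e$, and let $S$ be its support. The dual of $\mathcal R_e$ has minimum distance $2^{e+1}$. So the values of $f$ at any $k<2^{e+1}$ points are independent fair bits, and every $k$-additive function has the same expectation at $S$ as at $R_{1/2}$.

The spaces $f\mathcal C$ and $(1+f)\mathcal C$ intersect trivially and lie in $\mathcal R_{(s-1)/2+e}$. Hence

$$\operatorname{rk}(S)+\operatorname{rk}(N\setminus S)\le\frac q2+\frac{eq}{\sqrt s}\le0.6\,q.$$

The two ranks have the same law, so $E\nu(S)\le0.6$. The uniform error is therefore at least $0.2-o(1)$. $\square$

## 7 Conclusion

For spectrally independent criteria on a fixed scale, and at any fixed accuracy per criterion, the entropies of all $2^q$ coalitions are described by Möbius coefficients of bounded order. These coefficients can be identified from polynomially many profiles in polynomial time. In this setting, and when the criteria are not almost constant on average, both exponential costs of the method of [14] are avoided.

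The order obtained here is far too large for direct practical use, and its optimal dependence on $\eta$ is unknown. It also remains open whether the approximation can always be chosen monotone, so that it is itself a fuzzy measure after normalization.

## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Communications on Pure and Applied Mathematics*, 20:207–229, 1967.

[2] V.L. Alev and L.C. Lau. Improved analysis of higher order random walks and applications. In *STOC*, 2020. arXiv:2001.02827.

[3] N. Anari, V. Jain, F. Koehler, H.T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *SODA*, 2024. arXiv:2307.10466.

[4] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

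[5] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

[6] M.-F. Balcan and N.J.A. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3):703–754, 2018.

[7] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[8] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[9] V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In *FOCS*, 2015.

[10] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[11] M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92:167–189, 1997.

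[12] T. Kaufman and I. Oppenheim. High order random walks: beyond spectral gap. *Combinatorica*, 40:245–281, 2020.

[13] A.R. Klivans, R. O'Donnell, and R.A. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68:808–840, 2004.

[14] I. Kojadinovic. Estimation of the weights of interacting criteria from the set of profiles by means of information-theoretic functionals. *European Journal of Operational Research*, 155:741–751, 2004.

[15] I. Kojadinovic. Relevance measures for subset variable selection in regression problems based on $k$-additive mutual information. *Computational Statistics & Data Analysis*, 49:1205–1227, 2005.

[16] S. Kudekar, S. Kumar, M. Mondelli, H.D. Pfister, E. Şaşoğlu, and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory*, 63:4298–4316, 2017.

[17] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

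[18] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[19] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.
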